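# On Minimizing a Convex Quadratic Function in Time Nearly Linear in the Number of Digits

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A deterministic algorithm is given for the exact minimization of a convex quadratic function subject to linear inequalities, all coefficients being integers. It takes $N^{2.372}L$ bit operations, apart from powers of $\log NL$. Here $N$ is the number of variables and inequalities, and $L$ is a given bound for the binary length of the minors of the optimality equations. The earlier bounds known to us are at least quadratic in $L$. For approximate solutions, given a bound on an optimal point and its multipliers, the cost is nearly linear in the number of digits supplied and required. The results include linear programming, and extend to sums of the largest members of groups of linear forms.

## 1. *Introduction*

Beale (1955) proved that a convex quadratic function, or the sum of the $t$ largest of a set of linear forms, can be minimized exactly over a polyhedron in finitely many steps. We ask how long exact minimization need take when every operation on a binary digit is counted.

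Let $\omega$ be the exponent of matrix multiplication, and fix $\theta>\max(\omega,2.35)$. By Alman et al. (2025) we may take $\theta=2.372$. The symbol $\tilde O$ conceals powers of the logarithms of the dimension and of the number of digits. We prove that the quadratic problem with integer data can be solved in

$$\tilde O(N^\theta L)\ \text{bit operations},\tag{1.1}$$

where $N$ and $L$ are as in the summary and are defined precisely in Section 5. This is essentially the best bound now known for multiplying two matrices of order $N$ with $L$-bit entries.

Polynomial solvability is due to Kozlov, Tarasov & Khachiyan (1979). The interior point methods of Kojima, Mizuno & Yoshise (1989) and Monteiro & Adler (1989) use $O(N^3L)$ arithmetic operations, which on numbers of $O(L)$ digits amounts to $\tilde O(N^3L^2)$ bit operations. For linear programming, Cohen, Lee & Song (2021) and van den Brand (2020) reduced the arithmetic work to $\tilde O(N^\theta)$ for each digit of accuracy. Gu, Song & Zhang (2025) applied such methods to quadratic objectives.

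The closest earlier work is that of Ghadiri, Peng & Vempala (2023), who bounded the bit cost of the fast linear programming methods. Their bound is a product of a number of iterations and a working precision, and in the worst case each contributes a factor $L$. The bound (1.1) removes one of these factors. So far as we know it is new even for linear programming.

Li, Tang & Fang (2026), improving a 2026 algorithm of OpenAI, solve linear programs with $m$ constraints and $n$ variables in $O(nm^2+m^{50})$ operations on numbers of polynomial length. That count is independent of $L$, but it does not give (1.1). Our algorithm is not strongly polynomial and, unlike Beale's, is not a pivoting method.

The main idea is that, after rescaling, the next $k$ digits of progress along the central path depend on only $O(k+\log N)$ digits of the data. We can therefore recurse on the precision, as Schönhage (1971) did for Euclid's algorithm, following Lehmer and Knuth, and as Novocin, Stehlé & Villard (2011) did for lattice reduction. Iterative refinement (Weber, Sager & Gleixner, 2019; Gleixner & Steffy, 2020) also uses a solver of low precision, but it assumes that the solver meets fixed tolerances on the given matrix. We replace the matrix as well, and need no such assumption.

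Section 2 describes a form of the problem that permits rescaling and rounding. Section 3 shows how to gain a fixed number of digits using short numbers, and Section 4 gives the recursion. Section 5 proves the main theorems. Section 6 treats sums of largest forms.

## 2. *Outline of the Method*

We work with vectors of order $n\ge2$. Products, quotients and functions of vectors are taken by components, $e$ is the vector of ones, and $D_x$ is the diagonal matrix with diagonal $x$. Norms are Euclidean or spectral unless marked otherwise. Costs are bit operations on a random access machine.

We first collect the facts needed about arithmetic. For $n^{0.3}\le k\le n$, a matrix product with dimensions $n,n,k$, in any order, takes

$$O(n^{\theta-1/2}k^{1/2})\tag{2.1}$$

arithmetic operations. Indeed the exponent for $k=n^a$ is convex in $a$ (Lotti & Romani, 1983), equals $2$ at $a=0.3$ (Le Gall, 2012), and equals $\omega$ at $a=1$. It therefore lies below $\theta-\frac12+\frac a2$ by a fixed margin, and padding to one of finitely many shapes gives (2.1). On $p$-bit entries these bilinear algorithms can be run exactly with integers of $O(p+\log n)$ bits.

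The following lemma is essentially due to Demmel, Dumitriu & Holtz (2007).

*Lemma 1.* Let $p\ge\log_2n$. Consider a fixed expression built by sums, products, transposes and inverses from matrices with $O(n)$ rows and columns. Suppose that the given matrices, and all inverses that occur, have norm at most $2^p$. Then its value can be found within $2^{-p}$ from $O(p)$ binary places of the data. The cost is $\tilde O(p)$ times the arithmetic cost, an inversion of order $k$ being counted as $k^\theta$.

*Proof.*—Every intermediate value has norm $2^{O(p)}$, and each operation magnifies sufficiently small errors by at most $2^{O(p)}$. Only inversion needs discussion. Since $G^{-1}=(G^\top G)^{-1}G^\top$, it suffices to invert a symmetric matrix $H$ with spectrum in $[1/\kappa,\kappa]$, where $\kappa=2^{O(p)}$.

Partition $H$ into halves. Both $H_{11}$ and $S=H_{22}-H_{21}H_{11}^{-1}H_{12}$ have spectra in the same interval. To find $H^{-1}$ within $\xi<1$, find $H_{11}^{-1}$ within $\xi/(2\kappa)^c$, for a suitable constant $c$. Form a symmetric approximation to $S$, whose spectrum lies in $[1/(2\kappa),2\kappa]$, and invert it to the same accuracy. Then apply the formula for a partitioned inverse.

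The recursion has depth $O(\log n)$, so $O(p\log n)$ places suffice throughout. It makes two calls of half the order and a bounded number of products, and so uses $O(k^\theta)$ arithmetic operations. ∎

A *frame* is a pair $F=(T,h)$, where $T$ is a square matrix with $\|T\|\le1$ and $h$ is a vector. Its *flat* is the set of $(x,s)$ satisfying

$$x-s=T(x+s)+h.\tag{2.2}$$

A *direction* is a pair $(u,v)$ with $u-v=T(u+v)$. Since $4u^\top v=\|u+v\|^2-\|u-v\|^2$, the condition $\|T\|\le1$ says precisely that $u^\top v\ge0$ for every direction. This is the representation of monotone relations due to Minty (1962).

We use two consequences. First, any two points of the flat satisfy

$$x^\top s^0+s^\top x^0\le x^\top s+(x^0)^\top s^0.\tag{2.3}$$

Secondly, if $x,s$ are any positive vectors and a direction satisfies $su+xv=r$, then division by $\sqrt{xs}$ and squaring give

$$\|u\sqrt{s/x}\|^2+\|v\sqrt{x/s}\|^2\le\|r/\sqrt{xs}\|^2.\tag{2.4}$$

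Our iterates will not lie exactly on the flat. The *defect* of a positive pair is

$$\operatorname{def}_F(x,s)=\min\{\|(u/x,v/s)\|:(x+u,s+v)\text{ lies on the flat}\}.$$

We call the point of the flat attaining this minimum the *foot* of $(x,s)$. Put $P=[(I-T)D_x,\ -(I+T)D_s]$. The minimizing vector $(u/x,v/s)$ is then

$$P^\top(PP^\top)^{-1}\{h-x+s+T(x+s)\}.$$

If all entries of $x,s$ are at least $1/\kappa$, then $PP^\top\succeq2\kappa^{-2}I$. So the foot can be computed by Lemma 1.

Now define

$$\beta=10\lceil\log_212n\rceil,\qquad \delta=\frac1{100\beta},\qquad \Phi(z)=\sum_i\cosh\beta z_i.$$

Note that $\Phi(z)\le6n$ implies $\|z\|_\infty\le0.1$. A positive pair $(x,s)$ is called

- *centred at level $\mu$* if $\Phi(xs/\mu-e)\le5n$;
- *balanced* if all its entries lie in $[\frac12,2]$;
- *short* if each entry is a power of two times an integer of $O(\log n)$ bits.

The algorithm reduces the level while keeping the pair short, centred and of small defect. The next three lemmas show that the precision needed depends on the reduction to be made, and not on the level already reached.

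*Lemma 2.* Let $(x^0,s^0)$ be balanced, and let $(x,s)$ be positive with $\|xs/\mu-e\|_\infty\le0.1$, where $\mu\le1$. If both pairs have defect at most $\frac12$ in one frame, then all entries of $x,s$ lie in $[\mu/(200n),100n]$.

*Proof.*—The foot of the first pair has entries in $[\frac14,3]$. The entries of the second foot are between $\frac12$ and $\frac32$ times those of $(x,s)$. Apply (2.3) to the feet. Its right side is at most $12n$, so the second foot has entries at most $48n$, and $x_i,s_i\le96n$. The lower bound follows from $x_is_i\ge0.9\mu$. ∎

Two frames are *within $\xi$* if their matrices, and their vectors, differ by at most $\xi$ in norm.

*Lemma 3.* Let $F$ and $\hat F$ be within $\xi$. If the entries of $x,s$ lie in $[1/\kappa,\kappa]$ and $\operatorname{def}_F(x,s)\le\frac12$, then

$$\operatorname{def}_{\hat F}(x,s)\le\operatorname{def}_F(x,s)+4\sqrt n\,\kappa^2\xi.$$

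*Proof.*—Let $(X,S)$ be the foot in $F$, and put $r=X-S-\hat T(X+S)-\hat h$. Then $\|r\|\le(3\kappa\sqrt n+1)\xi$. The point $(X-r/2,S+r/2)$ lies on the flat of $\hat F$, and this displacement has relative norm at most $\kappa\|r\|$. ∎

*Lemma 4.* Let $\rho,\sigma$ have entries in $[1/\kappa,\kappa]$, with $\rho\sigma=\mu e$. The map $(x,s)\mapsto(x/\rho,s/\sigma)$ carries the flat of $F$ onto the flat of a frame $F_1$. It preserves defects and divides levels by $\mu$.

Suppose also that $\|h\|\le\kappa$ and $0<\xi<1$, and put $p=\log_2(n\kappa/\xi)$. Then a frame within $\xi$ of $F_1$, having $O(\log(n/\xi))$ binary places, can be computed from $O(p)$ places of $F$ at cost $\tilde O(n^\theta p)$.

*Proof.*—Write $D_\pm=D_\rho\pm D_\sigma$ and $G=D_+-TD_-$. For any $w$ we have $\|D_+w\|^2-\|D_-w\|^2=4\mu\|w\|^2$, so

$$\|Gw\|\ge\|D_+w\|-\|D_-w\|\ge\frac{4\mu}{3\kappa}\|w\|\ge\kappa^{-3}\|w\|.$$

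Substitution in (2.2) shows that the image of the flat has the same form, with

$$T_1=G^{-1}(TD_+-D_-),\qquad h_1=2G^{-1}h.$$

The map divides $u^\top v$ by $\mu$, so $\|T_1\|\le1$. The assertions about defects and levels follow from the definitions.

By Lemma 1 we can compute $h_1$ and $(1-\xi/2)T_1$, each within $\xi/2$ and rounded to $O(\log(n/\xi))$ places. The rounded matrix still has norm at most 1. ∎

## 3. *Dividing the Level by Four*

This section adapts known devices to frames. The potential $\Phi$ and the use of out-of-date coefficients come from Cohen, Lee & Song (2021) and van den Brand (2020). The schedule for refreshing the coefficients follows Lee & Vempala (2021). The treatment of rounding errors in the inverse follows Ghadiri, Peng & Vempala (2023).

*Lemma 5.* Suppose we are given a frame with entries of $O(\log n)$ bits, and a short balanced pair, centred at level 1, with defect at most $\delta$. At cost $\tilde O(n^\theta)$ we can find a short pair, centred at level $\frac14$, with defect at most $\delta/4$.

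*Proof.*—Put $\eta=1/(1000\beta)$, and let $J$ be the least power of two not less than $200\sqrt n/\eta$. We pass through the levels $\mu_j=1-3j/(4J)$, for $j=0,\dots,J$. At each level we write $z=xs/\mu_j-e$. Let $\xi=n^{-c}$, with $c$ a sufficiently large constant. All iterates are rounded to $O(\log n)$ places.

Iterate 0 is the foot of the given pair, computed within $\xi$. This changes each $z_i$ by at most $3\delta$, so initially $\Phi(z)\le5n\exp(0.03)\le6n$.

*(a) The step.* We keep stored vectors $\bar x,\bar s,\bar z$ satisfying

$$\|x/\bar x-e\|_\infty\le\eta,\qquad\|s/\bar s-e\|_\infty\le\eta,\qquad\|z-\bar z\|_\infty\le\eta.\tag{3.1}$$

Put $\Gamma=\|\cosh\beta\bar z\|$, choose a number $\gamma$ of $O(\log n)$ bits in $[\eta/(2\Gamma),\eta/\Gamma]$, and let $g=-\gamma\sinh\beta\bar z$. Thus $\|g\|\le\eta$. Define a direction by

$$K\binom uv=\binom{\mu_jg}0,\qquad K=\begin{pmatrix}D_{\bar s}&D_{\bar x}\\ I-T&-(I+T)\end{pmatrix}.\tag{3.2}$$

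The matrix $K$ is nonsingular by (2.4). The next iterate is $(x+u,s+v)$, computed within $\xi$.

We prove by induction that $\Phi(z)\le6n$, that the defect is at most $\delta/4$, and that the entries lie in $[1/(800n),100n]$. These hold for iterate 0.

Since $\bar x\bar s/\mu_j$ has entries in $[\frac12,2]$, (2.4) gives

$$\|(u/\bar x,v/\bar s)\|\le2\eta.\tag{3.3}$$

Also

$$(x+u)(s+v)/\mu_j=e+z+g+\{(s-\bar s)u+(x-\bar x)v+uv\}/\mu_j.$$

By (3.1) and (3.3) the last term has norm at most $12\eta^2$. Changing the level adds a vector of norm at most $6\sqrt n/J\le0.03\eta$, and rounding adds at most $0.01\eta$. The new value of $z$ is therefore

$$z^+=z+g+f,\qquad\|f\|\le\eta/20.\tag{3.4}$$

For $\zeta$ on the segment from $z$ to $z^+$ we have $\beta\|\zeta-\bar z\|_\infty\le0.003$. Hence $|\sinh\beta\zeta_i-\sinh\beta\bar z_i|\le0.004\cosh\beta\bar z_i$. Since $\|\sinh\beta\bar z\|^2=\Gamma^2-n$, the mean value theorem gives

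$$\Phi(z^+)-\Phi(z)\le\beta\{-\gamma(\Gamma^2-n)+0.06\,\eta\Gamma\}.$$

If $\Gamma\ge4\sqrt n$, this is at most $-\beta\eta\sqrt n$. Otherwise $\Phi(z^+)\le\exp(0.003)\sqrt n\,\Gamma\le5n$. In either case

$$\Phi(z^+)\le\max\{5n,\ \Phi(z)-\beta\eta\sqrt n\}.\tag{3.5}$$

Each step adds a direction and an error of norm at most $\xi$, so the new iterate is within $(J+1)\xi$ of the flat. By (3.3) its entries are at least $1/(1600n)$, and its defect is therefore at most $\delta/4$. Lemma 2, applied with the given balanced pair, restores the stated range and completes the induction.

As $J\beta\eta\sqrt n\ge n$, (3.5) also shows that the last iterate is centred.

*(b) The stored vectors.* By (3.3) and (3.4), the vector $(\log x,\log s,z)$ moves by at most $4\eta$ in a step. Put $\Lambda=2(1+\log_2J)$.

To *refresh* an index $i$ is to replace $\bar x_i,\bar s_i,\bar z_i$ by their current values. All indices are refreshed at iterate 0. At iterate $j\ge1$, for each $2^\ell$ dividing $j$, we compare iterates $j-2^\ell$ and $j$. We refresh $i$ if one of $\log x_i,\log s_i,z_i$ has moved by more than $\eta/(2\Lambda)$. The test may be approximate, provided that movements below $\eta/(4\Lambda)$ do not cause a refresh.

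The period since the last refresh of $i$ is a union of at most $\Lambda$ such dyadic intervals, none of which caused a refresh. The total movement is thus at most $\eta/2$, which proves (3.1) with room for rounding.

A comparison over $2^\ell$ steps refreshes $O(4^\ell\Lambda^2)$ indices. So if $2^{\nu(j)}$ is the greatest power of two dividing $j$, then $\tilde O(4^{\nu(j)})$ indices are refreshed at iterate $j$. The comparisons and the evaluations of $\Gamma$ cost $\tilde O(nJ)$ in all.

*(c) The equations.* Both $K$ and $K^{-1}$ have norm $n^{O(1)}$. To see the latter, suppose that $K(u,v)=(r_1,r_2)$. Then $(u-r_2/2,v+r_2/2)$ is a direction, and (2.4) bounds it by $n^{O(1)}\|(r_1,r_2)\|$.

The right side of (3.2) is a scalar multiple of $r=(\sinh\beta\bar z,0)$, which we store to $O(\log n)$ places. A refresh alters one row of $K$ and one entry of $r$. Let $\tau$ be a power of two in $[n^{0.15},2n^{0.15})$. At each multiple of $\tau$ we store an approximate inverse $Z$ of $K$, together with $Zr$. The first $Z$ comes from Lemma 1.

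Write $Z^{-1}=K+E$. If $k$ rows subsequently change, the matrix becomes $K+UV^\top$, where $U$ consists of $k$ unit columns and each column of $V$ has at most two nonzero entries. The inverse of $K+UV^\top+E$ is exactly

$$Z^+=Z-ZU(I+V^\top ZU)^{-1}V^\top Z.\tag{3.6}$$

While $\|E\|$ is below a sufficiently small inverse power of $n$, both $Z^+$ and $(I+V^\top ZU)^{-1}=I-V^\top Z^+U$ have norm $n^{O(1)}$. Lemma 1 therefore applies to (3.6).

An error $\xi_1$ in evaluating $Z^+$ changes its inverse by at most $n^{O(1)}\xi_1$. The errors thus accumulate additively in $E$, and $\|E\|\le(J+1)n^{O(1)}\xi_1$ throughout. Taking $\xi_1$ to be a small enough inverse power of $n$ gives the accuracy required in (a).

At a positive multiple $j$ of $\tau$, the number of rows changed since the preceding multiple is $\tilde O(4^{\nu(j)})$. By (2.1), the new $Z$ and $Zr$ cost $\tilde O(n^{\theta-1/2}2^{\nu(j)})$. Since $\sum_{j\le J}2^{\nu(j)}\le J(1+\log_2J)=\tilde O(\sqrt n)$, these costs total $\tilde O(n^\theta)$.

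At any other iterate, only $k=\tilde O(\tau^2)$ rows have changed since $Z$ was stored. We correct $Zr$ for the changed entries of $r$, and use (3.6) to find $Z^+r$ without forming $Z^+$. This costs $\tilde O(nk+k^3)=\tilde O(n^{1.3})$ for each step, or $\tilde O(n^{1.8})$ altogether. ∎

## 4. *Recursion on the Precision*

Lemma 5 could be applied $L$ times, with each short frame computed from the original data. These computations would again cost $\tilde O(n^\theta L^2)$. Instead we compute each frame from one that is only about twice as long.

For $\ell\ge0$, define the tolerances

$$a_\ell=\delta(\tfrac12+2^{-\ell-1}),\qquad b_\ell=\delta(\tfrac12-2^{-\ell-2}).$$

*Lemma 6.* Suppose we are given a frame $F$ with entries of $O(2^\ell+\log n)$ bits, and a short balanced pair, centred at level 1, with defect at most $a_\ell$. At cost $\tilde O(n^\theta2^\ell)$ we can find a short pair, centred at level $4^{-2^\ell}$, with defect at most $b_\ell$.

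*Proof.*—The case $\ell=0$ is Lemma 5. For $\ell\ge1$ put

$$k=2^{\ell-1},\qquad\kappa=200n\,4^k,\qquad\xi=\frac{\delta\,2^{-\ell-2}}{4\sqrt n\,\kappa^2}.$$

Perform the following round twice, writing $(x,s)$ for the current pair and $\mu$ for its level.

1. Choose powers of two $\rho_i$ with $\frac23\le x_i/\rho_i<\frac43$, and put $\sigma=\mu e/\rho$. The pair $(x/\rho,s/\sigma)$ is short, balanced and centred at level 1.
2. Let $F_1$ be the corresponding rescaling of $F$. Use Lemma 4 to compute a frame $\hat F$ within $\xi$ of $F_1$.
3. Apply the procedure for $\ell-1$ to $\hat F$ and the rescaled pair. Multiply the two resulting vectors by $\rho$ and $\sigma$.

Suppose that a round begins with defect at most $a_\ell$ in $F$. By Lemmas 3 and 4, the pair supplied in step 3 has defect at most $a_\ell+\delta2^{-\ell-2}\le a_{\ell-1}$ in $\hat F$, as required.

The pair returned is centred at level $4^{-k}$ and has defect at most $b_{\ell-1}$ in $\hat F$. Lemma 2, applied in $\hat F$, places its entries in $[1/\kappa,\kappa]$. Lemma 3 then bounds its defect in $F_1$ by $b_{\ell-1}+\delta2^{-\ell-2}=b_\ell$.

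The round therefore ends at level $\mu4^{-k}$, with defect at most $b_\ell$ in $F$. As $b_\ell<a_\ell$, the second round can proceed, and it ends at the required level. Every rescaling is by powers of two, so the pairs remain short.

It remains to count the work. A frame in which a balanced pair has defect at most $\frac12$ has $\|h\|=O(\sqrt n)$, by (2.2) applied to the foot. Hence the entries of $\hat F$ have $O(2^{\ell-1}+\log n)$ bits, with a constant independent of $\ell$. By Lemma 2, the logarithms of the entries of $\rho,\sigma$ are $O(2^\ell+\log n)$ in absolute value. Lemma 4 now shows that the costs satisfy

$$W_\ell\le2W_{\ell-1}+\tilde O(n^\theta2^\ell),\qquad W_0=\tilde O(n^\theta).$$

Thus $W_\ell=\tilde O(n^\theta2^\ell)$. ∎

## 5. *The Convex Quadratic Problem*

Consider the problem

$$\text{minimize }\ C(w)=\tfrac12w^\top Qw+c^\top w\quad\text{subject to }\ Aw\ge b,\ w\ge0,\tag{5.1}$$

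with $d$ variables and $m$ rows in $A$. All data are integers, and $Q$ is symmetric and positive semidefinite. Equations and unrestricted variables can be put in this form in the usual way. Write $N=d+m$ and

$$M=\begin{pmatrix}Q&-A^\top\\A&0\end{pmatrix},\qquad q=\binom c{-b}.$$

A vector $x=(w,\pi)$ consists of an optimal point and its multipliers if and only if

$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\quad xs=0.\tag{5.2}$$

To obtain a starting point we add an artificial variable, as in Kojima, Mizuno & Yoshise (1989). Let $R\ge1$ be a power of two, put $n=N+1$, and define

$$M_1=\begin{pmatrix}M&e\\-e^\top&0\end{pmatrix},\qquad q_1=\binom q{nR}.$$

We call (5.2) with these data the *enlarged problem*. Note that $u^\top M_1u\ge0$ for all $u$.

*Lemma 7.* Let the data be at most $2^B$ in absolute value, and let $p\ge B+\log_2nR$. At cost $\tilde O(n^\theta p)$ we can approximate, within $2^{-p}$, a positive pair satisfying

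$$s=M_1x+q_1,\qquad\tfrac12\mu\le x_is_i\le2\mu\quad(i=1,\dots,n),\tag{5.3}$$

for some $\mu\le2^{-p}$. Its entries are bounded by a number $Y=2^{O(B+\log nR)}$ independent of $p$.

*Proof.*—The equation $s=M_1x+q_1$ defines the flat of the frame

$$T=2(I+M_1)^{-1}-I,\qquad h=-2(I+M_1)^{-1}q_1.$$

Since $\|(I+M_1)^{-1}\|\le1$, Lemma 1 supplies $O(p)$ places of this frame within the stated cost.

For a power of two $\Omega\ge R$, put $\rho=(R,\dots,R,\Omega)$ and $\sigma=(\Omega,\dots,\Omega,R)$. Then $\rho\sigma=R\Omega e$, and $M_1\rho+q_1-\sigma=(RMe+q,0)$. So the pair $(\rho,\sigma)$ has defect at most $\delta/4$ for a suitable $\Omega=2^{O(B+\log nR)}$.

Take the least $\ell\ge0$ for which $\mu=R\Omega\,4^{-2^\ell}\le2^{-p}$. Then $2^\ell=O(p)$. Rescale by $\rho,\sigma$ and round the frame, using Lemma 4. We keep enough places for the error in Lemma 3, with $\kappa=200n\,4^{2^\ell}$, to be at most $\delta/4$. This requires $O(p)$ places.

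Apply Lemma 6 to the pair $(e,e)$, and undo the scaling. By Lemmas 2 and 3, the result is centred at level $\mu$, has defect at most $\delta$ in the exact frame, and has entries between $2^{-O(p)}$ and $100n\Omega$. Its foot satisfies (5.3), with $Y=200n\Omega$, and can be computed by Lemma 1. ∎

If $(x^*,s^*)$ solves the enlarged problem, then (2.3) and (5.3) give

$$x^\top s^*+s^\top x^*\le2n\mu.\tag{5.4}$$

We now come to the main result.

**Theorem 1.** Let $\Delta\ge1$ bound the absolute values of the minors of $(M\ \,q)$, and let an integer $L\ge\log_2(2N\Delta)$ be given. In $\tilde O(N^\theta L)$ bit operations, a deterministic algorithm finds an exact rational optimal point of (5.1) and its multipliers, or reports correctly that the problem is infeasible or that it is unbounded.

No strict convexity, nondegeneracy or interior point is assumed. By Hadamard's inequality, $L$ can always be taken to be of the order of the total binary length of the data.

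*Proof.*—Take $B=L$ and $R=2^L$.

*(a) Reduction to the enlarged problem.* A solution of the enlarged problem with $x_n=0$ solves (5.2). Conversely, suppose that (5.2) has a solution. Keeping its zero entries zero and passing to a vertex gives a solution with entries at most $\Delta$. This extends to a solution of the enlarged problem with $x_n=0$ and $s_n\ge R$. By (2.3), every solution of the enlarged problem then has $x_n=0$. It therefore suffices to find one solution of the enlarged problem.

*(b) Locating a solution.* We show that the large and small entries in (5.3) are well separated. Such a separation also underlies the rounding method of Illés et al. (2000).

Expansion along the added row and column bounds the minors of $(M_1\ \,q_1)$ by a known integer $\Delta_1=2^{O(L)}$. Use Lemma 7 with $p$ a sufficiently large multiple of $L$. Write $y=(x,s)$ for the pair in (5.3), and $\hat y$ for the computed approximation.

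The vector $(y,1)$ belongs to the cone

$$\{(x,s,\lambda)\ge0:\ s=M_1x+\lambda q_1\}.$$

By Cramer's rule, its extreme rays are generated by integer vectors with entries at most $\Delta_1$. Express $(y,1)$ as a positive combination of at most $2n+1$ of these generators.

Call an index $i$ *small* if $y_i\le2\sqrt\mu$. Each complementary pair of indices contains a small one. Delete from the combination every generator that is positive at a small index. Each deleted generator has coefficient at most $2\sqrt\mu$. The remainder $(y^\circ,\lambda)$ therefore differs from $(y,1)$ by at most $\epsilon=6n\Delta_1\sqrt\mu$ in each entry, and we may suppose $\epsilon\le\frac12$.

It follows that $y^*=y^\circ/\lambda$ solves the enlarged problem, and that

$$\|y-y^*\|_\infty\le2\epsilon(Y+1).$$

Suppose $y_i^*>0$. Some retained generator has $i$th entry at least 1. Add this generator to $(y^\circ,\lambda)$ and divide by the last entry, which is at most $1+\Delta_1$. The result still vanishes at all small indices, so it is a solution, and its $i$th entry is at least $1/(2\Delta_1)$. By (5.4), the entry of $y$ complementary to $y_i$ is at most $4n\Delta_1\mu$. By (5.3), $y_i\ge1/(8n\Delta_1)$.

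For a large enough $p=O(L)$ we consequently have

$$\|\hat y-y^*\|_\infty\le\frac1{100n^2\Delta_1^2},\qquad y_i^*=0\ \text{ or }\ y_i^*\ge\frac1{10n\Delta_1}.\tag{5.5}$$

Comparing the entries of $\hat y$ with $1/(20n\Delta_1)$ thus reveals the support of $y^*$.

*(c) Exact recovery.* Among the columns of $(-M_1\ \,I)$ in this support, choose a nonsingular submatrix $H$ of greatest order. Set the variables outside the support to zero. Give the other variables not belonging to $H$ their values in $\hat y$, and solve the rows of $H$ exactly for the remaining variables.

The other rows of $s-M_1x=q_1$ then hold too, because the system restricted to the support is consistent. By Cramer's rule and (5.5), the variables just found differ from those of $y^*$ by at most

$$2n\Delta_1\|\hat y-y^*\|_\infty\le1/(50n\Delta_1).$$

They are therefore positive, and we have an exact solution.

For the cost, we work modulo each of the first $O(L)$ primes. Over a field, a largest nonsingular submatrix, a determinant or the solution of a system can be found in $O(n^\theta)$ operations (Ibarra, Moran & Hui, 1982). A nonzero minor has at most $\log_2\Delta_1$ prime factors. Hence a prime giving the greatest rank gives the rank over the rationals, and supplies $H$.

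We recover $\det H$ by Chinese remaindering. After the common denominator of $\hat y$ is cleared, the numerators in Cramer's rule have $O(L)$ bits. We recover them in the same way from primes not dividing $\det H$. Reduction and reconstruction cost $\tilde O(L)$ for each number (von zur Gathen & Gerhard, 2013, Chapter 10). The total is $\tilde O(n^\theta L)$.

*(d) Absence of an optimum.* If (5.2) has no solution, then (5.1) is infeasible or unbounded, since a quadratic bounded below on a nonempty polyhedron attains its minimum (Frank & Wolfe, 1956). A second run with $Q=0$ and $c=0$ decides which case holds. The minors for this run are at most $\Delta^2$. ∎

When an approximate answer is sufficient, the minors need not enter at all.

**Theorem 2.** Let the integer data of (5.1) be at most $2^B$ in absolute value, where $B\ge1$. Suppose we are given $R\ge1$ such that some optimal point and its multipliers have all entries at most $R$. For $0<\varepsilon<1$, we can find $w\ge0$ with

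$$Aw\ge b-\varepsilon e,\qquad C(w)\le C_{\min}+\varepsilon,$$

deterministically, in $\tilde O\big(N^\theta\{B+\log(R/\varepsilon)\}\big)$ bit operations.

*Proof.*—Increase $R$ to a power of two. The assumed solution $(w^*,\pi^*)$ extends to the enlarged problem with $s_n^*\ge1$. Hence the pair of Lemma 7 has $x_n\le2n\mu$, by (5.4).

Let $(w,\pi)$ be the first $N$ entries of $x$, and put $r=Qw+c-A^\top\pi$. Then

$$r\ge-2n\mu e,\qquad Aw-b\ge-2n\mu e,\qquad w^\top r+\pi^\top(Aw-b)\le2n\mu.$$

By convexity, and since $Aw^*\ge b$,

$$C(w)-C(w^*)\le r^\top(w-w^*)+\pi^\top A(w-w^*)\le2n\mu(1+NR).$$

Replacing $w$ by a non-negative approximation within $2^{-p}$ changes $Aw$ and $C(w)$ by at most $2^{-p+O(B+\log nR)}$. So it suffices to take $p=O(B+\log(nR/\varepsilon))$. ∎

The saving of a factor $L$ does not depend on fast matrix multiplication. Ordinary matrix multiplication satisfies (2.1) with $\theta=3$, and then gives $\tilde O(N^3L)$ bit operations in Theorem 1.

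## 6. *Sums of the Largest Linear Forms*

Beale's second problem, and his extension of it to several groups of forms, can be combined with the quadratic problem.

**Theorem 3.** Add to the objective of (5.1) the sum of the $t_1$ largest of one group of linear forms, the sum of the $t_2$ largest of a second group, and so on. The forms may have constant terms, and each $t_k$ lies between 1 and the size of its group. Let there be $g$ forms altogether, and put $N=d+m+g$. If all coefficients are integers of absolute value at most $2^B$, where $B\ge1$, the problem can be solved exactly and deterministically in $\tilde O(N^\theta dB)$ bit operations.

*Proof.*—We use the formulation of Ogryczak & Tamir (2003). The sum of the $t$ largest of the numbers $v_f$ is

$$\min\Big\{t\lambda+\sum_fy_f:\ y_f+\lambda\ge v_f,\ y_f\ge0\Big\}.$$

Indeed, adding the inequalities for the $t$ largest numbers gives one bound, and equality holds when $\lambda$ is the $t$th largest and $y_f=\max(v_f-\lambda,0)$. Apply this to every group, writing each $\lambda$ as a difference of non-negative variables. We obtain a problem of the form (5.1) and of order $O(N)$.

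The columns of the new variables form a totally unimodular matrix. They consist of unit columns, the indicator columns of the disjoint groups of rows, and the negatives of the latter. So the matrix $(M\ \,q)$ of the new problem becomes totally unimodular when we delete its last column and the $d$ rows and $d$ columns belonging to $w$.

Expanding a minor along these lines bounds it by $(2N\,2^B)^{O(d)}$. We may therefore apply Theorem 1 with $L=O(d(B+\log N))$. ∎

When $g$ is very much larger than $d$, other methods may be faster. In particular, for fixed $d$ the method of Ogryczak & Tamir minimizes the sum of the $t$ largest forms in a number of arithmetic operations linear in $g$. We claim no improvement in that case.
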